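# Time-Dependent PageRank Can Find Communities That Every PageRank and Heat Kernel Sweep Misses

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeded community detection ranks the nodes of a graph by a diffusion and then sweeps over the ranking. Avron and Horesh asked whether time-dependent PageRank, which interpolates between personalized PageRank and the heat kernel, can be provably better than both. We construct sparse undirected graphs on which it is. From every seed in a community of conductance $\phi$, suitably tuned time-dependent PageRank returns the community exactly. From the same seeds, every sweep set of every exact PageRank or heat kernel vector has conductance $\Omega(\sqrt\phi)$ and $F_1$-score below any prescribed constant. This gap in conductance is the largest possible, up to a constant factor.

The result follows from a universality theorem. Any finite system of linear inequalities on the large-scale shape of the nonnegative diffusion coefficients is, up to an arbitrarily small slack, the condition for finding a community in some graph. A quantitative version shows that no ensemble of polynomially many diffusions, fixed before the graph is seen, competes with the best single diffusion. These are separations on constructed graphs, not improved worst-case guarantees.

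## 1. Introduction

A standard way to find the community of a seed node $v$ is to spread probability from $v$ along the edges. The nodes are then sorted by their probability divided by their degree. The prefixes of this order are called *sweep sets*, and the sweep returns the one that minimizes the *conductance*

$$\phi(S)\equiv\frac{\partial S}{\min(\mathbf{vol}(S),\mathbf{vol}(\bar S))}.$$

Here $\partial S$ counts the edges leaving $S$, and $\mathbf{vol}(S)$ is the total degree of $S$. When a true community $S$ is known, an output $U$ is also judged by $F_1(U,S)\equiv2|U\cap S|/(|U|+|S|)$.

Let $\mathbf P\equiv\mathbf A\mathbf D^{-1}$ be the random walk matrix, and let $\mathbf s$ be the indicator vector of $v$. The two most common diffusions are personalized PageRank (Andersen et al., 2006) and the heat kernel (Chung, 2007; Kloster & Gleich, 2014):

$$\mathbf p\equiv(1-\alpha)(\mathbf I-\alpha\mathbf P)^{-1}\mathbf s,\qquad \mathbf h_\gamma\equiv\exp\{-\gamma(\mathbf I-\mathbf P)\}\mathbf s .$$

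From a typical seed in a small set of volume $k$ and conductance $\phi$, sweeps of this kind find conductance $O(\sqrt{\phi\log k})$. Random walks can avoid the logarithm at the price of a larger output (Kwok & Lau, 2012; Oveis Gharan & Trevisan, 2012). The cost of computing local PageRank has recently been reduced sharply (Cui et al., 2026; Li et al., 2026).

Less is known about *which* diffusion to compute. Kloumann et al. (2017) and Li et al. (2019) derive good coefficients for block models, and Berberidis et al. (2019) learn them from data. Zhu et al. (2013) give graphs on which PageRank sweeps are poor, and Chan et al. (2017) give graphs that defeat several diffusions at once.

Avron & Horesh (2015), building on Gleich & Rossi (2014), proposed the *time-dependent PageRank* vector $\mathbf x\equiv\mathbf x(\gamma)$, where

$$\mathbf x'(t)=(1-\alpha)\mathbf s-(\mathbf I-\alpha\mathbf P)\mathbf x(t),\qquad \mathbf x(0)=\mathbf s. \tag{1}$$

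It is close to the heat kernel when $(1-\alpha)\gamma$ is small, and close to PageRank when $(1-\alpha)\gamma$ is large. They left open whether intermediate parameters yield stronger theoretical results than the two extremes. They also suggested working with an ensemble of diffusions.

In this paper we address both points. First, every intermediate value of $(1-\alpha)\gamma$ can succeed where both extremes fail.

**Theorem 1.** *Fix $\nu>0$ and $\delta\in(0,1)$. There is a $c>0$ such that for every large integer $T$ there is a connected simple graph with $\Theta(T)$ nodes and edges, and a set $S$ with $\phi(S)=\Theta(1/T)$, for which the following hold from every seed in $S$.*

*(a) For $\gamma=3T$ and $\alpha=1-\nu/\gamma$, the sweep over $\mathbf x$ returns exactly $S$. So does the sweep over any $\mathbf y$ with $\|\mathbf D^{-1}(\mathbf x-\mathbf y)\|_\infty<c/\mathbf{vol}(S)$.*

*(b) Every sweep set $U$ of every PageRank vector and every heat kernel vector has $\phi(U)\ge c/\sqrt T$ and $F_1(U,S)\le\delta$. The same holds for every diffusion with nonnegative unimodal coefficients.*

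The error allowed in (a) is of the kind that the algorithm of Avron and Horesh certifies on termination. The conductance bound in (b) is optimal up to a constant factor (Proposition 8).

Our main technical contribution is the universality theorem behind this separation (Theorem 2). It shows that the set of diffusions that find a community can be prescribed by linear inequalities on the shape of their coefficients. We deduce that a fixed ensemble needs superpolynomially many members to compete with all diffusions (Theorem 9). At polynomial precision, quasi-polynomially many suffice (Proposition 10).

These results have limits. They compare diffusions on the same graph, and do not improve the worst-case bound; no diffusion can guarantee $o(\sqrt\phi)$ on all graphs (Section 4.1). Our graphs have a few nodes of high degree, and $\gamma$ grows like $1/\phi$, as it does in the known guarantees. The negative statements concern sweeps over exact diffusion vectors.

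## 2. Preliminaries

### 2.1. Notation

Graphs are connected, undirected, unweighted and simple. The degree of $u$ is $d_u$. Vectors and matrices are bold. We write $*$ for convolution on $[0,\infty)$ or on the nonnegative integers. The letter $c$ denotes positive constants that may change between occurrences.

### 2.2. Diffusion Coefficients

A *diffusion* is a sequence $\alpha_0,\alpha_1,\ldots\ge0$ with sum one. It defines the vector $\mathbf f=\sum_k\alpha_k\mathbf P^k\mathbf s$, and the *score* of a node $u$ is $f_u/d_u$. A sweep set is a prefix, other than the empty set or the whole graph, of the nodes of positive score in decreasing order. Ties may be broken arbitrarily.

The coefficients are the law of a walk length. For PageRank the length is geometric, and is at least $k$ with probability $\alpha^k$. For the heat kernel it is Poisson with mean $\gamma$. Both laws are *unimodal*: $\alpha_j\ge\min(\alpha_i,\alpha_k)$ whenever $i\le j\le k$. For time-dependent PageRank (Avron & Horesh, 2015, Section 2.2),

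$$\alpha_k=(1-\alpha)\alpha^k\Big(1-e^{-\gamma}\sum_{i\le k}\frac{\gamma^i}{i!}\Big)+e^{-\gamma}\frac{(\alpha\gamma)^k}{k!}.\tag{2}$$

This is the law of the minimum of the geometric and the Poisson length, taken independently. It need not be unimodal.

An *instance* is a pair $(G,S)$ in which $S$ is the unique set of minimum conductance among those with at most half of the volume. We use two terms for the outcome of a diffusion.

- It *recovers $S$ with margin $\mu$* if, from every seed in $S$, each score inside $S$ exceeds each score outside $S$ by at least $\mu/\mathbf{vol}(S)$. The sweep then returns $S$, even if the scores are perturbed by less than half of that amount.
- It *$(\psi,\delta)$-misses* $S$ if, from every seed in $S$, all its sweep sets have $\phi(U)\ge\psi$ and $F_1(U,S)\le\delta$.

### 2.3. Networks

A *network* is a finite set of *hubs* with capacities $c_a>0$ and symmetric weights $w_{ab}\ge0$. Let $\mathbf C$ be the diagonal matrix of capacities and $\mathbf L$ the weighted Laplacian. The *kernel* $\kappa_t(a,b)$ is the $(a,b)$ entry of the symmetric matrix $\exp\{-t\mathbf C^{-1}\mathbf L\}\mathbf C^{-1}$. In a connected network it tends to a constant $\kappa_\infty$.

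This is the model of a resistor-capacitor circuit. Designing such circuits to have a prescribed response is a classical subject (Fialkow & Gerst, 1952), and our network borrows that idea.

## 3. Construction

Scores are linear in the coefficients, so the diffusions that recover a given set are cut out by linear inequalities. The next theorem is an approximate converse. All proofs are in the supplementary material that follows the references.

**Theorem 2.** *Let $p_1,\ldots,p_r$ be continuous functions with compact support in $(0,\infty)$, and let $\delta\in(0,1)$. There is a $c>0$ such that for every large integer $T$ there is an instance with $\Theta(T)$ nodes and edges and $\phi(S)=\Theta(1/T)$, on which every diffusion satisfies the following.*

*(a) If $\sum_k\alpha_kp_j(k/T)\ge\delta$ for all $j$, it recovers $S$ with margin $c$.*

*(b) If $\sum_k\alpha_kp_j(k/T)\le0$ for some $j$, it $(c/\sqrt T,\delta)$-misses $S$.*

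**Construction Outline.** We first build a small network in which the community consists of interchangeable hubs, called members. For each test $p_j$ we add a much larger decoy hub, whose score is almost tied with that of the members other than the seed. A bank of filters breaks the tie, and the resulting difference follows $p_j$.

We then turn the network into a graph. A connection across the boundary of the community becomes one edge. Every other connection becomes a wide bundle of long paths, which carries the same current but is expensive to cut. Long paths were used to hide sparse cuts from spectral methods by Guattery & Miller (1998), and from PageRank by Zhu et al. (2013).

The difficulty is that (b) allows no error. A competing diffusion may put almost all its weight on very short or very long walks, where all differences are tiny. We therefore have to control their signs at every walk length.

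### 3.1. Restricting the Tests

It suffices to treat polynomials in $\xi\equiv e^{-t}$. Put $\omega(t)\equiv\xi^2(1-\xi)^3$. For these tests we also track the precision.

**Proposition 3.** *Fix $N,r\ge1$ and $\delta\in(0,1)$. Let $\epsilon>0$ be small enough in terms of these, and let $T\ge\epsilon^{-100}$ be an integer. Let $Q_1,\ldots,Q_r$ be polynomials of degree at most $N$ with coefficients in $[-1,1]$. For a diffusion put*

$$\sigma_j\equiv\sum_{k\ge\epsilon^8T}\alpha_k\,\omega(k/T)\,Q_j(e^{-k/T}).$$

*There is an instance with $\Theta(T\epsilon^{-4})$ nodes and edges and $\phi(S)=\Theta(1/T)$, on which every diffusion satisfies the following.*

*(a) If $\sigma_j\ge\epsilon$ for all $j$ and $\sum_k\alpha_k\omega(k/T)\ge\delta$, it recovers $S$ with margin $\epsilon^5$.*

*(b) If $\sigma_j\le0$ for some $j$, it $(\epsilon^{21}/\sqrt T,\delta)$-misses $S$.*

In this proposition, in Lemmas 4 to 7, and in their proofs, constants depend only on $N$, $r$ and $\delta$.

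### 3.2. The Network

Set

$$\eta\equiv\epsilon^2,\quad M\equiv\lceil6/\delta\rceil,\quad K\equiv M^2,\quad q\equiv N+5,\quad\Lambda\equiv M/K+r+1+q .$$

The responses we aim for are

$$g_0(t)\equiv(N+1)\,\xi(1-\xi)^3,\qquad g_j(t)\equiv\xi(1-\xi)^3\big(\xi Q_j(\xi)-\epsilon\big)\quad(1\le j\le r).$$

Define numbers $\beta_{ji}=O(1)$ by

$$\Big(\frac d{dt}+\Lambda\Big)\Big(\frac d{dt}+q\Big)g_j(t)=\sum_{i=1}^q\beta_{ji}e^{-it}.\tag{3}$$

Each $g_j$ has a triple zero at $t=0$, so $\sum_i\beta_{ji}=0$.

The network has four kinds of hubs:

- $M$ *members*, of capacity $1$;
- *decoys* $z_0,\ldots,z_r$, of capacity $K$;
- *filters* $o_1,\ldots,o_q$, of capacity $1/\eta$;
- a *ground* $o_0$, of capacity $1/\eta^2$.

Its nonzero weights are listed in Table 1.

*Table 1.* Weights of the network.

| Pair | Weight |
|---|---|
| two members | $(1-\eta^3)/K$ |
| a member and a decoy or filter | $1$ |
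| two decoys | $K$ |
| decoy $z_j$ and filter $o_i$ | $K(1-\eta\beta_{ji})$ |
| filter $o_i$ and the ground | $i/\eta$ |

All capacities are at least $1$, all nonzero weights are at least $1/(2K)$, and $\sum_bw_{ab}=O(c_a)$ for every hub $a$.

**Lemma 4.** *The eigenvalues of $\mathbf C^{-1}\mathbf L$, with multiplicity, are $0$, a number $\lambda=1+O(\eta)$, and numbers at least $1.95$. For distinct members $a,b$ put $\Delta_j(t)\equiv\eta^{-2}(\kappa_t(a,b)-\kappa_t(a,z_j))$. Then, uniformly in $t\ge0$, $0\le j\le r$ and $0\le i\le q$:*

*(i) $e^{\lambda t}\Delta_j(t)=e^tg_j(t)+O(\eta)$ and $\Delta_j(t)=g_j(t)+O(\eta)$.*

*(ii) $\Delta_j(t)=g_j(t)-\eta t/K+O(\eta t^2)$ if $t\le1$.*

*(iii) $\kappa_t(a,a)-\kappa_t(a,b)\ge e^{-\Lambda t}$, $\;\kappa_t(a,o_i)=O(\eta)$, and*

$$\kappa_t(a,b)=\frac{e^{-qt}-e^{-\Lambda t}}{K(\Lambda-q)}+O(\eta).$$

### 3.3. The Graph

Let $\ell\equiv\lfloor\eta^8\sqrt T\rfloor$, so that $\ell^2/T\le\eta^{16}$ and $1/\ell\le\eta^{16}$. Starting with the hubs as nodes, we build $G$ as follows.

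1. Attach $\lceil Tc_a/6\rceil$ otherwise disjoint triangles to each hub $a$. Their new nodes are the *petals* of $a$.
2. Join each member to each decoy and each filter by one edge.
3. Join every other pair with $w_{ab}>0$ by a *tube*, which consists of $\lceil\ell w_{ab}\rceil$ internally disjoint paths of $\ell$ edges each.

The community $S$ consists of the members, their petals, and the tubes between members. An *ear* is a connected component of the graph left after deleting the hubs. We write $a^\circ$ for any petal of $a$ outside the ear of the seed. By symmetry, all such petals have the same score.

#### 3.3.1. Cuts

**Lemma 5.** *$(G,S)$ is an instance with $\Theta(T\epsilon^{-4})$ nodes and edges, and $\phi(S)=\Theta(1/T)$. If a nonempty proper subset $U$ differs from each of $S$ and $\bar S$ in at least $T/4$ nodes, then $\phi(U)\ge\epsilon^{21}/\sqrt T$.*

#### 3.3.2. Long Walks

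Define the symmetric kernel $\rho_k(v,u)\equiv T(\mathbf P^k)_{uv}/d_u$. Put $\rho_k\equiv0$ for $k<0$, and $\rho_\infty\equiv T/\mathbf{vol}(G)$. Let $\tau_v$ and $H_v$ be the time and place at which a walk from $v$ first meets a hub. Applying the Markov property at $v$, and then by symmetry at $u$, gives

$$\rho_k(v,u)=\mathbb E\,\rho_{k-\tau_v-\tau_u}(H_v,H_u),\tag{4}$$

where the two walks are independent. The only exception is when $u$ and $v$ share an ear. Then (4) holds with $\ge$.

**Lemma 6.** *There is a $\tilde\lambda=\lambda+O(\eta^8)$ such that, for $t\equiv k/T\ge\eta^4$ and nodes $u,v$ that do not share an ear,*

$$e^{\tilde\lambda t}\big(\rho_k(v,u)-\rho_\infty\big)=e^{\lambda t}\big(\mathbb E\,\kappa_t(H_v,H_u)-\kappa_\infty\big)+O(\eta^8).$$

*If they share an ear, this holds with $\ge$. The right side is always $O(1)$.*

#### 3.3.3. Short Walks

**Lemma 7.** *Let $0\le k\le\eta^4T$, and let $a,b$ be distinct members.*

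*(i) $\rho_k(a,h)=O(\eta^4)$ for every hub $h\ne a$.*

*(ii) $\rho_k(a,b^\circ)<\rho_k(a,z_j^\circ)$ for every $j$, unless both sides vanish.*

*(iii) $\rho_k(a,z_0^\circ)<\frac1M\sum_{b'}\rho_k(a,b'^\circ)$, where $b'$ runs over all members, unless both sides vanish.*

### 3.4. Putting It All Together

By Lemmas 4, 6 and 7, the lead of a member far from the seed over decoy $z_j$ is close to a multiple of the $j$th test, and never exceeds that multiple. If a diffusion passes all the tests, then $S$ is at the top of its ranking.

If it fails test $j$, the sweep must take in the large decoy $z_j$ before it reaches most of $S$. The extra decoy $z_0$ keeps $S$ from collecting at the bottom of the ranking. Every sweep set is then far from both $S$ and $\bar S$, and Lemma 5 applies. This gives Proposition 3. Theorem 2 follows by polynomial approximation.

## 4. Consequences

### 4.1. Comparing Diffusions

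Theorem 1 uses two tests. Together they ask that walks of length about $2T$ receive less weight than walks of length about $T$, and less than walks of length about $3T$. No unimodal diffusion passes both. Time-dependent PageRank does, because its coefficients first decay and then peak near $\gamma$.

More generally, suppose that the walk lengths of two families of diffusions, divided by $T$, converge in law. If the two limits are linearly independent as measures on $(0,\infty)$, some test has a positive integral against the first and a negative integral against the second. By Theorem 2, each family then beats the other quadratically on some graphs.

The test $p_1=0$ gives instances on which all diffusions have sweep conductance $\Omega(\sqrt{\phi(S)})$. So the square root cannot be removed in the worst case. The next consequence of Cheeger's inequality shows that no larger separation is possible.

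**Proposition 8.** *Let $S$ be a nonempty set with at most half the volume of a graph. For seeds making up at least half the volume of $S$, some heat kernel vector has a sweep set of conductance at most $4\sqrt{\phi(S)}$.*

### 4.2. Ensembles

An *ensemble* is a list of diffusions chosen before the graph is seen. It may depend on a bound $n$ on the size of the graph. A grid of values of $(\alpha,\gamma)$ is one example.

**Theorem 9.** *Fix $A>0$ and $\delta\in(0,1/2)$, and let $n$ be large. For every ensemble of at most $n^A$ diffusions there is an instance with at most $n$ nodes and edges and $\phi(S)\le n^{-1+\delta}$, such that some diffusion recovers $S$ with margin $n^{-\delta}$ while every member of the ensemble $(n^{-1/2},\delta)$-misses $S$. If $A<\delta/200$, the recovering diffusion can be taken to be time-dependent PageRank with $(1-\alpha)\gamma=1$.*

In particular, a fixed grid for $(\alpha,\gamma)$ needs polynomially many points to match the best parameters. In the other direction we have the following.

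**Proposition 10.** *For every $A>0$ there is an ensemble of $\exp(O(\log^3n))$ diffusions with the following property. On any graph with at most $n$ nodes, a set that some diffusion recovers with margin $n^{-A}$ is recovered by a member with margin $n^{-A}/2$.*

### 4.3. Replacing the Sweep

The algorithm of Avron and Horesh outputs a whole trajectory. If flow computations are allowed in place of the sweep, one trajectory can stand in for the search over parameters.

**Proposition 11.** *Let $0<\theta\le1/2$, and let $\|\mathbf D^{-1}(\mathbf y(t)-\mathbf h_t)\|_\infty<\theta/4$ on $[0,\Gamma]$. Let $R$ be the set of nodes with $y_u(t)\ge3\theta d_u/4$ for some $t\le\Gamma$. Then $\mathbf{vol}(R)=O(\theta^{-1}\log\theta^{-1})$. Moreover, $R$ contains every node that has score at least $\theta$ under some time-dependent PageRank with $\alpha\in[0,1]$ and $\gamma\le\Gamma$.*

The subset $U$ of $R$ that minimizes $\partial U/\mathbf{vol}(U)$ can be found in time polynomial in $\mathbf{vol}(R)$ (Lang & Rao, 2004). In this ratio it is at least as good as every sweep set of those vectors whose scores are all at least $\theta$. It need not contain the seed.

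## 5. Conclusions

We have shown that intermediate parameters of time-dependent PageRank can give an exact answer on graphs where all PageRank and heat kernel sweeps lose the full Cheeger factor. The reason is general: a graph can impose any finite system of linear conditions on the large-scale shape of the coefficients. Consequently, no fixed ensemble of polynomial size can replace adapting the diffusion to the graph.

We do not know whether the separation holds on graphs of bounded degree, or in a natural random model. The gap between Theorem 9 and Proposition 10 also remains open.

---

## Supplementary Material

### A. A Perturbation Lemma

Call a square matrix $\mathbf B$ *gapped* if it meets three conditions:

- its dimension and norm are $O(1)$;
- it has algebraically simple eigenvalues $0$ and $\lambda(\mathbf B)\in[0.9,1.1]$;
- its other eigenvalues have real part at least $1.9$.

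Let $\mathbf\Pi_0$ be its spectral projection at $0$, and put $\mathbf\Phi_{\mathbf B}(t)\equiv e^{\lambda(\mathbf B)t}(e^{-t\mathbf B}-\mathbf\Pi_0)$.

**Lemma 12.** *For gapped $\mathbf B$, both $\mathbf\Phi_{\mathbf B}$ and its derivative are $O(1)$ on $[0,\infty)$. Replacing $\mathbf B$ by a gapped $\mathbf B'$ changes $\lambda(\mathbf B)$, $\mathbf\Phi_{\mathbf B}(t)$ and $e^{-t\mathbf B}$ by $O(\|\mathbf B-\mathbf B'\|)$, uniformly in $t\ge0$.*

*Proof.* The projections $\mathbf\Pi_0$ and $\mathbf\Pi_1$ at the two simple eigenvalues are contour integrals of $(z-\mathbf B)^{-1}$ over the circles of radius $1/4$ about $0$ and $1$. We have $\lambda(\mathbf B)=\operatorname{tr}\mathbf B\mathbf\Pi_1$ and

$$\mathbf\Phi_{\mathbf B}(t)=\mathbf\Pi_1+\frac1{2\pi\mathrm i}\oint e^{(\lambda(\mathbf B)-z)t}(z-\mathbf B)^{-1}\,dz,$$

where the contour is a large fixed rectangle with its left side on $\operatorname{Re}z=3/2$. All three contours stay at distance at least $0.15$ from the spectrum. By Cramer's rule the resolvent is $O(1)$ on them. The claims follow from the resolvent identity and from $\operatorname{Re}(\lambda(\mathbf B)-z)\le-0.4$ on the rectangle. ∎

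### B. Proof of Lemma 4

Write $f_u(t)\equiv\kappa_t(a,u)$ and $m_i\equiv f_{o_i}/\eta$. Let $Y\equiv\sum_uc_uf_u$, summed over members and decoys. The equations $c_uf_u'=\sum_hw_{uh}(f_h-f_u)$ and $\sum_i\beta_{ji}=0$ give, for each member $u$, each decoy and each filter,

$$\begin{aligned}
f_u'&=Y/K-\Lambda f_u+\eta\sum_{i\ge1}m_i-\frac{\eta^3}K\sum_{\text{members }u'}(f_{u'}-f_u),\\
f_{z_j}'&=Y/K-\Lambda f_{z_j}+\eta\sum_{i\ge1}(1-\eta\beta_{ji})m_i,\\
m_i'&=i(m_0-m_i)+Y-\eta K\sum_j\beta_{ji}f_{z_j}-\eta\Big(M+K\sum_j(1-\eta\beta_{ji})\Big)m_i,\\
m_0'&=\eta\sum_{i\ge1}i\,(m_i-m_0).
\end{aligned}$$

The members other than $a$ have equal values. Hence $f_a-f_b=e^{-(\Lambda-\eta^3M/K)t}$, and

$$\Delta_j'=-\Lambda\Delta_j+\sum_{i\ge1}\beta_{ji}m_i-\frac\eta K(f_a-f_b).\tag{5}$$

Adjoin the $\Delta_j$ as extra coordinates, and write the whole system as $\mathbf u'=-\mathbf B_\eta\mathbf u$. Initially $f_a=1$ and all other coordinates vanish. Let $\mathbf B_0$ be obtained by setting $\eta=0$ while keeping the $\beta_{ji}$. Then $\|\mathbf B_0\|=O(1)$ and $\|\mathbf B_\eta-\mathbf B_0\|=O(\eta)$.

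The matrix $\mathbf B_0$ is block triangular. It has simple eigenvalues $0$ and $1$, and its other eigenvalues lie in $\{2,\ldots,q,\Lambda\}$. The spectrum of $\mathbf B_\eta$ is that of $\mathbf C^{-1}\mathbf L$, which is real and contains $0$, together with copies of $\Lambda$. By continuity of eigenvalues, $\mathbf B_\eta$ is gapped and its remaining eigenvalues are at least $1.95$. Lemma 12 gives $\lambda=1+O(\eta)$.

For the system $\mathbf B_0$ we have $Y'=-qY$. Therefore

$$Y=e^{-qt},\qquad m_0=0,\qquad m_i=e^{-it}*e^{-qt},\qquad f_b=K^{-1}e^{-\Lambda t}*e^{-qt}.$$

Using (3) and $g_j(0)=g_j'(0)=0$, we also get

$$\Delta_j=e^{-\Lambda t}*e^{-qt}*\sum_i\beta_{ji}e^{-it}=g_j .$$

In both systems $\Delta_j(t)\to0$ as $t\to\infty$. Lemma 12 now gives (i) and (iii).

For (ii), the function $\Delta_j-g_j$ vanishes at $0$, and by (5) its derivative there is $-\eta/K$. Its second derivative on $[0,1]$ is $O(\|\mathbf B_\eta-\mathbf B_0\|)=O(\eta)$. ∎

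### C. Proof of Lemma 5

The triangles at a hub $a$ have total volume $Tc_a+O(1)$, and its tubes have volume $O(\ell^2c_a)$. So the size of $G$ is $\Theta(T/\eta^2)$. Also $MT\le\mathbf{vol}(S)=O(T)$ and $\partial S=M(r+1+q)$, which gives $\phi(S)=\Theta(1/T)$.

If a set $X$ contains no hub, each of its components is a path of at most $\ell$ nodes of degree two, with two leaving edges. Hence $\partial X\ge\mathbf{vol}(X)/\ell$.

The tubes connect all members, and they also connect all the other hubs. After possibly complementing $U$, one of three cases therefore holds.

1. *$U$ separates the ends of a tube.* Then $\partial U\ge\ell/(2K)$, so $\phi(U)\ge c\ell\eta^2/T$.
2. *$U$ contains no hub.* Then $\phi(U)\ge1/\ell$.
3. *The hubs in $U$ are exactly the members.* Then $X\equiv U\triangle S$ contains no hub and $\partial U=\partial S+\partial X$, so

$$\phi(U)\ge\frac{\partial S+\mathbf{vol}(X)/\ell}{\mathbf{vol}(S)+\mathbf{vol}(X)}.$$

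The first two bounds exceed $\phi(S)$, and so does the third unless $X$ is empty. Thus $(G,S)$ is an instance. If $|X|\ge T/4$, the third bound is at least $c/\ell$. Finally, $1/\ell\ge\ell\eta^2/T\ge\epsilon^{20}/(2\sqrt T)$. ∎

### D. Proof of Lemma 6

Let $\zeta\equiv\eta^{16}$, and let $n_0$ be the number of hubs. We use the inner product $\langle f,g\rangle\equiv T^{-1}\sum_ud_uf_ug_u$ and the energy $\mathcal E(f)\equiv\sum_{\text{edges }uu'}(f_u-f_{u'})^2$.

Let $\psi_i$ be orthonormal eigenfunctions of $\mathbf D^{-1}\mathbf A$, with eigenvalues $1-\mu_i/T$, where $0=\mu_1<\mu_2\le\cdots$. Then $\mathcal E(\psi_i,\cdot)=\mu_i\langle\psi_i,\cdot\rangle$. For hubs $a$ and $b$,

$$\rho_k(a,b)=\sum_i(1-\mu_i/T)^k\psi_i(a)\psi_i(b),\qquad\sum_i\psi_i(a)^2=T/d_a=O(1).\tag{6}$$

**Fast modes.** For a vector $\mathbf y$ on the hubs, let $\hat y$ be its extension that is constant on each triangle and linear on each path. The construction gives

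$$\|\hat y\|^2=(1+O(\zeta))\,\mathbf y^{\mathrm T}\mathbf C\mathbf y,\qquad\mathcal E(\hat y)=(1+O(\zeta))\,\mathbf y^{\mathrm T}\mathbf L\mathbf y=O(\mathbf y^{\mathrm T}\mathbf C\mathbf y).\tag{7}$$

If $f$ vanishes on the hubs, then $\mathcal E(\hat y,f)=0$. Cauchy–Schwarz along each ear also gives $\|f\|^2=O(\ell^2/T)\,\mathcal E(f)$. By the min-max principle, $\mu_{n_0}=O(1)$ and $\mu_{n_0+1}\ge cT/\ell^2$.

To bound the negative eigenvalues, let $\mathcal E^+(f)\equiv\sum_{\text{edges }uu'}(f_u+f_{u'})^2$. On a triangle this sum is at least the sum of the three squares $f_u^2$. So hubs and petals contribute $O(\mathcal E^+(f))$ to $\sum_ud_uf_u^2$. On a path starting at a hub $a$, we have $f_u^2\le2f_a^2+2\ell\,\mathcal E^+_{\rm path}(f)$. Summing over the paths gives $\sum_ud_uf_u^2=O(\ell^2)\,\mathcal E^+(f)$.

It follows that $|1-\mu_i/T|\le1-c/\ell^2$ for $i>n_0$. These terms contribute $O(e^{-ct/\zeta})$ to (6).

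**Slow modes.** For $i\le n_0$, let $\mathbf y_i$ be the restriction of $\psi_i$ to the hubs. Since $\mathcal E(\psi_i-\hat y_i)\le\mu_i$, we have $\|\psi_i-\hat y_i\|=O(\eta^8)$. Also $\mathcal E(\hat y_i,\hat y_j)=\mathcal E(\psi_i,\hat y_j)=\mu_i\langle\psi_i,\hat y_j\rangle$. By (7), the matrix $\mathbf Y$ with columns $\mathbf y_i$ therefore satisfies

$$\mathbf Y^{\mathrm T}\mathbf C\mathbf Y=\mathbf I+O(\eta^8),\qquad\mathbf Y^{\mathrm T}\mathbf L\mathbf Y=\operatorname{diag}(\mu_i)+O(\eta^8).$$

So $\mathbf C^{1/2}\mathbf Y$ is within $O(\eta^8)$ of an orthogonal matrix $\mathbf O$. Put $\lambda_i\equiv-T\log(1-\mu_i/T)=\mu_i+O(1/T)$ and $\tilde\lambda\equiv\lambda_2$. Then $\mathbf O\operatorname{diag}(\lambda_i)\mathbf O^{\mathrm T}$ is within $O(\eta^8)$ of $\mathbf C^{-1/2}\mathbf L\mathbf C^{-1/2}$. By Lemma 4 both matrices are gapped.

Define, for hubs $a$ and $b$,

$$\Psi_k(a,b)\equiv e^{\tilde\lambda k/T}(\rho_k(a,b)-\rho_\infty),\qquad\Psi^0_t(a,b)\equiv e^{\lambda t}(\kappa_t(a,b)-\kappa_\infty).$$

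Lemma 12 and the bound on the fast modes give $\tilde\lambda=\lambda+O(\eta^8)$, and $\Psi_k=\Psi^0_{k/T}+O(\eta^8)$ for $k\ge\eta^4T/2$. They also show that $\Psi^0$ and its derivative are $O(1)$. By (6), $\Psi_k=O(1)$ for all $k\ge0$, and this is immediate for $k<0$.

**Other nodes.** Let $\tau\equiv\tau_v+\tau_u$. By (4), the left side of the lemma equals

$$\mathbb E\big[e^{\tilde\lambda\tau/T}\,\Psi_{k-\tau}(H_v,H_u)\big],$$

or is at least this quantity if $u$ and $v$ share an ear. From any node a hub is reached in expected time at most $\ell^2$, so $\Pr[\tau_v>2i\ell^2]\le2^{-i}$. Consequently $\mathbb Ee^{\tilde\lambda\tau/T}=1+O(\zeta)$, $\mathbb E\tau/T=O(\zeta)$, and $\Pr[\tau>\eta^4T/2]=O(\eta^{12})$. The displayed expectation is thus $\mathbb E\Psi^0_t(H_v,H_u)+O(\eta^8)$. ∎

### E. Proof of Lemma 7

Split the walk into excursions between consecutive visits to hubs. Call an excursion a *crossing* if its two ends differ. By gambler's ruin, an excursion from a hub $h$ crosses to $h'$ with probability $(1+O(\eta^{16}))w_{hh'}/d_h$. Here $d_h=(1+O(\eta^{16}))Tc_h/3$, so this probability is $O(1/T)$. In $k$ steps, at least one crossing starts with probability $O(k/T)$, and at least two with probability $O(k^2/T^2)$. This pro
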